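# OPTIMAL RATES FOR HALF-SPACE DEPTH-WEIGHTED MEANS OF MULTIVARIATE DATA

Claude

*Autonomous unpublished manuscript*

Existing limit theorems for means weighted by half-space depth ask for a smooth weight that trims, or for a regular distribution. We determine how far the conditions on the weight can be relaxed in dimension $d\ge2$. Consider densities on a ball, and right-continuous weights $W$ with left limits that are Lipschitz near the maximal depth $1/2$. The weighted mean can be estimated at rate $n^{-1/2}$ under every density of positive total weight if and only if $W(t^2)$ is Lipschitz in $t$. Otherwise, when the total weight is bounded away from zero, the minimax rate is the modulus of continuity of $W(t^2)$ at $n^{-1/2}$, and the sample weighted mean attains it. Even over bounded densities, the half-space trimmed mean has minimax rate $n^{-1/(d+1)}$.

**1. Introduction.** Weighting observations by their depth gives a multivariate analogue of the $L$-estimators of location [Liu (1990), Liu, Parelius and Singh (1999)]. A classical instance is the mean trimmed by the half-space depth of Tukey (1975), whose robustness was studied by Donoho and Gasko (1992). Zuo, Cui and He (2004) proved a general central limit theorem for such *DL*-estimators. For the half-space depth it needs a continuously differentiable weight that vanishes on a neighborhood of zero, and the authors point out that their conditions fail without this trimming. Massé (2004) obtained normal limits for smooth distributions, and Massé (2009) treated hard trimming under regularity conditions. Further limit theorems for depth-trimmed means appear in Zuo (2006) and Cholaquidis, Fraiman, Moreno and Perera (2025). All of these give sufficient conditions, and we know of no lower bound for the estimation of these functionals.

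This paper supplies lower bounds that apply to every estimator, together with matching upper bounds. For densities on a ball in dimension $d\ge2$, and weights that are regular near the maximal depth, the answer depends on the weight only through the function $W(t^2)$. If this function is Lipschitz, no trimming is needed. If it is not, every estimator fails to be $\sqrt n$-consistent at a generic density. Thus $W(r)=\sqrt r$ is admissible, whereas any weight that leaves zero faster is not. For hard trimming, no rate of convergence holds at all densities. Bounding the density restores a rate, but it is $n^{-1/(d+1)}$, and the sample trimmed mean is this slow at a fixed mixture of three uniform distributions.

To show that the lower bounds are exact, we prove a relative deviation inequality for the sample depth that has no logarithmic factor. The Vapnik–Chervonenkis inequality would lose such a factor and leave the boundary case undecided. Three earlier results point in this direction. Hayakawa, Lyons and Oberhauser (2023) showed that a point of depth $p$ is likely to lie in the convex hull of $3d/p$ observations. Einmahl, Li and Liu (2015) proved ratio consistency of the sample depth under regular variation. Kontorovich and Larsen (2026) gave logarithm-free bounds for half-planes through a fixed point of the plane. Our inequality holds for every distribution in every dimension.

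Section 2 treats general weights and arbitrary densities. Section 3 specializes to bounded densities and two standard families of weights, and Section 4 lists what remains open. Proofs are collected in the Appendix.

**2. Asymptotics for general weight functions.** For a unit vector $u$, put $H(x,u)=\{y:\langle u,y-x\rangle\ge0\}$. The half-space depth with respect to a finite measure $F$ on $\mathbb R^d$ is $D(x,F)=\inf_uF(H(x,u))$. A half-space attaining the infimum is called *minimal* at $x$. For a distribution $F$, define

$$
M(F)=\int W(D(x,F))\,F(dx),\qquad L(F)=\frac1{M(F)}\int xW(D(x,F))\,F(dx). \tag{2.1}
$$

The *DL*-estimator is $L(F_n)$, where $F_n$ is the empirical distribution of a random sample $X_1,\dots,X_n$ from $F$. It is set to $0$ if $M(F_n)=0$. We use two conditions on the weight.

(W1) $W:[0,1]\to[0,\infty)$ is right-continuous with left limits, is not identically zero on $[0,1/2)$, and is Lipschitz on $[r^*,1]$ for some $r^*\in(0,1/2)$.

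(W2) The function $t\mapsto W(t^2)$ is Lipschitz on $[0,1]$.

Condition (W1) is assumed throughout. It makes $W$ bounded, with at most countably many discontinuities. Let

$$
\omega(\delta)=\sup\{|W(r)-W(s)|:\ |\sqrt r-\sqrt s|\le\delta\}.
$$

This modulus is nondecreasing and subadditive, so $\omega(t\delta)\le(1+t)\omega(\delta)$. It follows that $\omega(\delta)/\delta\to\infty$ as $\delta\to0$ whenever (W2) fails.

Let $\mathcal F$ be the set of distributions with a Lebesgue density on the closed unit ball. It is a complete metric space under total variation. Put

$$
\mathcal F_W=\{F\in\mathcal F:\ M(F)>0,\ \max_xD(x,F)>r^*\}.
$$

This set is open (see the Appendix), and it contains the uniform distribution.

REMARK 2.1. Under a density the depth is at most $1/2$, so the last part of (W1) concerns only the deepest points. If $r^*$ can be taken below $1/(d+1)$, the centerpoint theorem makes the second condition in $\mathcal F_W$ automatic. For a continuous weight that is continuously differentiable on $(0,1]$, condition (W2) says that $\sqrt r\,W'(r)$ is bounded.

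2.1. *A lower bound for all estimators.* Infima over $T_n$ range over all measurable functions of the sample.

THEOREM 2.1. *Let $d\ge2$ and suppose that* (W2) *fails. For every nonempty open set $\mathcal U\subset\mathcal F_W$ there is $c>0$ such that, for all large $n$,*

$$
\inf_{T_n}\sup_{F\in\mathcal U}P_F\{\|T_n-L(F)\|\ge c\,\omega(n^{-1/2})\}\ge\tfrac14 .
$$

The reason is geometric. In one dimension, the depth of an observation from a density is uniform on $(0,1/2)$, and irregularities of $W$ average out. In higher dimensions, a fixed amount of mass can be spread over a thin convex cap, where it contributes almost nothing to its own depth. All points of the cap then have nearly the same depth, which is controlled by a small cluster placed in front of them. The sample determines the square root of that depth only to within order $n^{-1/2}$. The cap can be inserted into any density.

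The bound also holds at fixed distributions.

COROLLARY 2.1. *Under the conditions of Theorem* 2.1, *let $T_n$ be any sequence of estimators and let $0<b_n=o(\omega(n^{-1/2}))$. The distributions at which $T_n-L(F)=O_p(b_n)$ form a set of the first category in $\mathcal F_W$. In particular, this relation fails on a dense subset of $\mathcal F_W$.*

2.2. *Attaining the bound.* The next inequality explains the role of the square root.

THEOREM 2.2. *There is an absolute constant $C$ such that, for every distribution $F$ on $\mathbb R^d$ and all $x$, $n\ge1$ and $t\ge0$,*

$$
P\Big\{\big|\sqrt{D(x,F_n)}-\sqrt{D(x,F)}\big|>C\sqrt{(d+t)/n}\Big\}\le2e^{-t}.
$$

The proof shows that, after redundant points are discarded, the nearly minimal half-spaces at $x$ have small covering numbers, however small the depth is. It combines the counting method of Clarkson and Shor (1989) and Matoušek (1995) with the sampling lemma of Gärtner and Welzl (2001). The packing step follows the pattern of Haussler (1995) and Mustafa (2016).

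To state the consequences for $L(F_n)$, let

$$
\Lambda(r)=\sup_{s\ne r}\frac{|W(s)-W(r)|}{|\sqrt s-\sqrt r|}.
$$

Condition (W2) says that $\Lambda$ is bounded. If $F$ has a density, the minimal half-space $H_x$ at $x$ is unique for $F$-almost every $x$, by Lemma A.1.

THEOREM 2.3. *Let $d\ge1$, and write $D(x)=D(x,F)$ and $\theta=L(F)$. Assume $M(F)>0$.*

1. *If $F$ is supported in the unit ball, then, with an absolute constant $C$,*
$$
E\|L(F_n)-\theta\|\le\frac C{M(F)}\Big\{\frac{\|W\|_\infty}{\sqrt n}+\omega\big(\sqrt{d/n}\big)\Big\}.
$$

2. *Let $F$ have a density on $\mathbb R^d$, let $W$ be differentiable outside a countable set, and suppose that*
$$
\int\|x\|^2W(D(x))^2F(dx)<\infty,\qquad\int(1+\|x\|)\Lambda(D(x))F(dx)<\infty. \tag{2.2}
$$
*Then $L(F_n)-\theta=n^{-1}\sum_iK(X_i)+o_p(n^{-1/2})$, where*
$$
M(F)K(y)=(y-\theta)W(D(y))+\int(x-\theta)W'(D(x))\big(I\{y\in H_x\}-D(x)\big)F(dx).
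$$
*Here $EK(X_1)=0$ and $E\|K(X_1)\|^2<\infty$, so $\sqrt n(L(F_n)-\theta)$ is asymptotically normal.*

When (W2) fails, Theorem 2.1 and part 1 show that the minimax risk has exact order $\omega(n^{-1/2})$ on every nonempty open subset of $\mathcal F_W$ on which $M$ is bounded away from zero. Corollary 2.1 and Theorem 2.3 together give the following characterization.

COROLLARY 2.2. *Let $d\ge2$. The following statements are equivalent.*

(a) *Condition* (W2) *holds.*

(b) *$L(F_n)$ is $\sqrt n$-consistent for $L(F)$ at every $F\in\mathcal F$ with $M(F)>0$.*

(c) *Some sequence of estimators is $\sqrt n$-consistent for $L(F)$ at every such $F$.*

*If $W$ is differentiable outside a countable set, they are also equivalent to asymptotic normality of $\sqrt n(L(F_n)-L(F))$ at every such $F$.*

EXAMPLE 2.1. Let $W(r)=r^\gamma$. Condition (W2) holds exactly when $\gamma\ge1/2$. For $0<\gamma<1/2$ we have $\omega(n^{-1/2})=n^{-\gamma}$ and $\Lambda(r)=r^{\gamma-1/2}$. At the standard normal model $D(x)=\Phi(-\|x\|)$, and (2.2) holds for every $\gamma>0$. The barrier at $\gamma=1/2$ is therefore invisible at that model.

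EXAMPLE 2.2. For hard trimming, $W(r)=I\{r\ge\alpha\}$ with $0<\alpha<1/2$, we have $\omega\equiv1$. When $d\ge2$, no estimator is uniformly consistent on any nonempty open subset of $\mathcal F_W$. Moreover, any prescribed rate $b_n\to0$ fails at a generic member of $\mathcal F_W$.

EXAMPLE 2.3. Suppose that (W2) holds and $W(0)=0$. Then $W(D(x))^2\le CD(x)\le CE\|X_1\|/\|x\|$, so (2.2) requires only a finite first moment. This covers the untrimmed weight that Zuo, Cui and He (2004) recommend for projection depth, with its tuning constants fixed, when it is used with half-space depth.

**3. Bounded densities and the half-space trimmed mean.** The caps used for Theorem 2.1 have very large densities, so we now ask what a bound on the density achieves. Throughout this section $d\ge2$ and $\kappa=2/(d+1)$. Let $\mathcal F(b)$ consist of the $F\in\mathcal F$ with density at most $b$ and $M(F)\ge1/b$, and put

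$$
R_n(b)=\inf_{T_n}\sup_{F\in\mathcal F(b)}E_F\|T_n-L(F)\|.
$$

A bound on the density limits the mass that can share a depth value. For uniform distributions on convex bodies and $\alpha=0$, the exponent below is familiar from the floating-body estimates of Bárány and Larman (1988).

LEMMA 3.1. *If $F\in\mathcal F$ has density at most $b$, then $F\{x:\alpha\le D(x,F)\le\alpha+t\}\le Ct^\kappa$ for all $\alpha\ge0$ and $t>0$. The constant $C$ depends only on $d$ and $b$.*

THEOREM 3.1. *The following statements hold for all $b$ that are sufficiently large, depending on $d$ and $W$.*

1. *Let $W(r)=I\{r\ge\alpha\}$ with $0<\alpha<1/2$. Then $R_n(b)\asymp n^{-1/(d+1)}$, and $L(F_n)$ attains this rate. Moreover, $\mathcal F(b)$ contains a fixed mixture $F$ of three uniform distributions on balls for which*
$$
\liminf_{n\to\infty}P_F\{\|L(F_n)-L(F)\|\ge n^{-1/(d+1)}\}>0 .
$$

2. *Let $W(r)=r^\gamma$ with $\gamma>0$. If $\gamma<1/2-\kappa$, then $R_n(b)\asymp n^{-\gamma-\kappa}$, and $L(F_n)$ attains this rate. If $\gamma>1/2-\kappa$, then $\sqrt n(L(F_n)-L(F))$ is asymptotically normal at every $F\in\mathcal F(b)$.*

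The example behind both lower bounds is a small central ball with one cluster on each side. Points on the rim of the central ball that face a cluster have depth slightly above the mass of that cluster. A change of size $t$ in that mass controls the weights of a layer of probability of order $t^\kappa$. Hard trimming is sensitive to $t\asymp n^{-1/2}$ near the mass $\alpha$, and power weights are sensitive to $t\asymp1/n$ near the mass $0$.

REMARK 3.1. The univariate trimmed mean is $\sqrt n$-consistent even when its limit is not normal [Stigler (1973)]. In the plane, the best rate over bounded densities is already $n^{-1/3}$. For power weights and bounded densities, the slow regime appears only when $d\ge4$.

**4. Concluding remarks.** For the half-space depth, the two requirements on the weight in Zuo, Cui and He (2004) behave differently. Trimming can be dropped altogether, provided that $W(t^2)$ is Lipschitz. Smoothness cannot be reduced below this condition, whatever estimator is used. Normal limits for hard trimming therefore depend on regularity of the distribution beyond a bounded density.

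We have not treated weights that are irregular at the maximal depth, the critical exponent $\gamma=1/2-\kappa$ in Theorem 3.1, or the minimax rates over classes of smoother densities.

## APPENDIX

We write $B(x,\rho)$ for a closed ball and $e_1,\dots,e_d$ for the coordinate vectors. If $G$ has a density, then $G(H(x,u))$ is continuous in $(x,u)$. Hence $D(\cdot,G)$ is continuous and minimal half-spaces exist.

LEMMA A.1. *Let $G$ be a finite measure with a density, and let $w\ge0$ and $x_0\in\mathbb R^d$. Put*

$$
D^*(x)=\min_u\big[G(H(x,u))+wI\{\langle u,x_0-x\rangle>0\}\big].
$$

*Every level set of $D^*$ is $G$-null; taking $w=0$, so is every level set of $D(\cdot,G)$. Moreover, for $G$-almost every $x$, $D(x,G)>0$ and the minimal half-space at $x$ is unique.*

PROOF. The minimum exists by lower semicontinuity. Let $\Omega$ be the set of Lebesgue points at which the density is positive. It carries $G$, and every half-ball centered at a point of $\Omega$ has positive mass. Thus $D(\cdot,G)>0$ on $\Omega$. Also, if $x\in\Omega$ and $u$ attains $D^*(x)$, then

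$$
\langle u,y-x\rangle>0\quad\Longrightarrow\quad D^*(y)<D^*(x). \tag{A.1}
$$

Consequently $\Omega\cap\{D^*=t\}$ lies in the boundary of its convex hull, which is Lebesgue-null.

Now let $w=0$. For $v\in\mathbb Q^d$, let $N_v$ be the Borel set of $x\in\Omega$ having minimizers $u_1,u_2$ with $\langle v,u_1\rangle>0>\langle v,u_2\rangle$. These sets cover all points of nonuniqueness in $\Omega$. If $x$ and $y=x+tv$ with $t>0$ both belonged to $N_v$, then (A.1) would give both $D^*(y)<D^*(x)$ and $D^*(x)<D^*(y)$. So $N_v$ meets each line parallel to $v$ at most once, and it is null by Fubini's theorem. □

Depth is uniformly Lipschitz in $F$ for total variation. By Lemma A.1 and bounded convergence, $M$ is continuous on $\mathcal F$, and $L$ is continuous where $M>0$. In particular, $\mathcal F_W$ is open.

PROOF OF THEOREM 2.1. Let $d_H^2(F,\tilde F)=\int(f^{1/2}-\tilde f^{1/2})^2$, where $f,\tilde f$ are the densities. We use Le Cam's two-point method; compare Donoho and Liu (1991). If $nd_H^2(F,\tilde F)\le1/4$, the laws of the two samples are within $1/2$ in total variation. Every estimator then satisfies

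$$
\max_{G\in\{F,\tilde F\}}P_G\big\{\|T_n-L(G)\|\ge\tfrac12\|L(F)-L(\tilde F)\|\big\}\ge\tfrac14 . \tag{A.2}
$$

*Step 1: constants.* Choose $F_0\in\mathcal U$ supported in $B(0,\rho)$ for some $\rho<1$. Choose a ball $B(x^*,\lambda)$, with $\lambda<1$, on which $D(\cdot,F_0)>r^*$. Shrinking $\mathcal U$ around $F_0$, we may assume that $\|L(F)-L(F_0)\|\le\lambda/2$ on $\mathcal U$. For $m>0$, put

$$
\beta=\lambda m/48,\qquad a_0=2^{-d-3}\beta,\qquad G=(1-m-\beta)F_0 .
$$

Fix $m$ so small that $D(\cdot,G)>r^*$ on $B(x^*,\lambda)$ and every $F\in\mathcal F$ with $F\ge G$ lies in $\mathcal U$.

*Step 2: levels.* Let $\delta$ be small, with $4\delta\le a_0$. Take $r<s$ with $\sqrt s-\sqrt r\le\delta$ and $|W(s)-W(r)|>\omega(\delta)/2$. Since $\omega(\delta)/\delta\to\infty$, condition (W1) forces $r<r^*$. Move $r$ and $s$ slightly to the right, to continuity points of $W$, so that

$$
r<r^*,\qquad 0<\sqrt s-\sqrt r\le2\delta,\qquad s-r\le4\delta,\qquad|W(s)-W(r)|>\omega(\delta)/2 .
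$$

Set $r_0=\max(r-a_0,0)$, $a=r-r_0$ and $\tilde a=s-r_0$. Then $a<\tilde a\le2a_0$.

Follow a ray from $x^*$ whose direction has nonnegative inner product with $x^*-L(F_0)$. Along it, $D(\cdot,G)$ exceeds $r^*$ up to distance $\lambda$ and vanishes on the sphere of radius $\rho$. Hence there is $x_0$ with

$$
D(x_0,G)=r_0,\qquad\|x_0\|\le\rho,\qquad\|x_0-L(F_0)\|\ge\lambda .
$$

Rotate the coordinates so that $H(x_0,e_d)$ is minimal for $G$ at $x_0$.

*Step 3: the cap.* Write $y=(\hat y,y_d)$ with $\hat y\in\mathbb R^{d-1}$, and let $0<\varepsilon<1$. Let $Q$ be uniform on

$$
\Gamma=\{y:\ \|\hat y\|\le1,\ -\varepsilon\le y_d+\|\hat y\|^2\le0\}.
$$

Let $Q^+$ and $Q^-$ be uniform on $B(50e_d,1)$ and $B(-50e_d,14)$, and put

$$
\mu_a=mQ+aQ^++(\beta-a)Q^- .
$$

For $y\in\Gamma$, define $J_y=\{z:z_d-y_d+2\langle\hat y,\hat z-\hat y\rangle\ge0\}$. We claim that

$$
a\le D(y,\mu_a)\le\mu_a(J_y)\le a+\varepsilon^{(d-1)/2}, \tag{A.3}
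$$

and that the same holds with $\tilde a$ in place of $a$.

The half-space $J_y$ misses the support of $Q^-$, and every $z\in J_y\cap\Gamma$ satisfies $\|\hat z-\hat y\|^2\le\varepsilon$. This gives the last inequality. For the first, consider a half-space $H(y,u)$. If it contains the support of $Q^+$, its mass is at least $a$. Otherwise it omits some $z\in B(50e_d,1)$, and therefore contains $2y-z\in B(-50e_d,7)$. It then contains half of a ball of radius $7$ inside $B(-50e_d,14)$. Its mass is at least $2^{-d-1}\beta/2=2a_0\ge a$.

Now let $Ay=x_0+(\varepsilon\hat y,\varepsilon^2y_d)$, and define

$$
F=G+\mu_a\circ A^{-1},\qquad\tilde F=G+\mu_{\tilde a}\circ A^{-1}.
$$

Both lie in $\mathcal U$ for small $\varepsilon$. Below, $o(1)$ refers to $\varepsilon\to0$ with $\delta$ fixed.

*Step 4: the change in $L$.* With $\theta=L(F)$, we have $\|x_0-\theta\|\ge\lambda/2$ and

$$
M(\tilde F)\{L(\tilde F)-\theta\}=\int(x-\theta)W(D(x,\tilde F))\,\tilde F(dx)-\int(x-\theta)W(D(x,F))\,F(dx). \tag{A.4}
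$$

We split the right side according to the components of the two measures.

(i) *The cap.* For $y\in\Gamma$, the half-space $AJ_y$ has inner normal proportional to $(2\varepsilon\hat y,1)$. Hence $G(AJ_y)\to r_0$ uniformly in $y$. By superadditivity and affine invariance of depth,

$$
D(Ay,G)+D(y,\mu_a)\le D(Ay,F)\le G(AJ_y)+\mu_a(J_y).
$$

Thus (A.3) gives $D(Ay,F)\to r$ uniformly, and likewise $D(Ay,\tilde F)\to s$. The cap contributes $m(x_0-\theta)\{W(s)-W(r)\}+o(1)$. The norm of this term is at least $m\lambda\omega(\delta)/4-o(1)$.

(ii) *The two clusters.* Let $x$ belong to either transformed cluster, and let $H=H(x,u)$. Then $g:=G(H)\ge r_0-o(1)$ uniformly. The function $\sqrt{g+\tilde aq}-\sqrt{g+aq}$ is nonincreasing in $g$ and nondecreasing in $q\in[0,1]$. Using also $\beta-\tilde a\ge a$ for the lower cluster, we obtain

$$
\big|\tilde F(H)^{1/2}-F(H)^{1/2}\big|\le\sqrt{g+\tilde a}-\sqrt{g+a}\le\sqrt s-\sqrt r+o(1)\le3\delta .
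$$

So the two weights at $x$ differ by at most $3\omega(\delta)$. The clusters have total mass $\beta$, and mass $s-r$ is moved between them. Their contribution has norm at most

$$
6\beta\omega(\delta)+4\|W\|_\infty(s-r)\le m\lambda\omega(\delta)/8+16\|W\|_\infty\delta .
$$

(iii) *The measure $G$.* For $x\ne x_0$, both $D(x,F)$ and $D(x,\tilde F)$ tend to the function $D^*(x)$ of Lemma A.1, with $w=m+\beta$. For the lower limit, pass to a convergent subsequence of minimizing directions. For the upper limit, note that any $u$ with $\langle u,x_0-x\rangle\le0$ is a limit of directions with negative inner product. The half-space in each of those directions eventually misses the inserted mass. By Lemma A.1, $D^*(x)$ is a continuity point of $W$ for $G$-almost every $x$. This contribution is therefore $o(1)$.

Since $\omega(\delta)/\delta\to\infty$, taking first $\delta$ and then $\varepsilon$ small in (A.4) yields

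$$
\|L(\tilde F)-L(F)\|\ge\frac{m\lambda}{16\|W\|_\infty}\,\omega(\delta).
$$

*Step 5: testing.* Squared Hellinger distance is subadditive over components, so $d_H^2(F,\tilde F)\le2(\sqrt{\tilde a}-\sqrt a)^2$. If $r_0=0$, then $\sqrt{\tilde a}-\sqrt a\le2\delta$. Otherwise $a=a_0$, and this difference is at most $2\delta/\sqrt{a_0}$. In both cases $d_H\le3\delta/\sqrt{a_0}$. Take $\delta=\sqrt{a_0/n}/6$ in (A.2), and use $\omega(n^{-1/2})\le(1+6/\sqrt{a_0})\,\omega(\delta)$. □

PROOF OF COROLLARY 2.1. Let $\mathcal C_k$ be the set of $F\in\mathcal F_W$ such that

$$
P_F\{\|T_n-L(F)\|>kb_n\}\le1/5\qquad\text{for all }n\ge k .
$$

The sets $\mathcal C_k$ cover all $F$ at which the stated rate holds. Each is closed in $\mathcal F_W$, by continuity of $L$ and Fatou's lemma. Each has empty interior, by Theorem 2.1. Baire's theorem applies because $\mathcal F_W$ is open in a complete metric space. □

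For Theorem 2.2, fix $z_1,\dots,z_N\in\mathbb R^d$ and let $k=\min_u\#\{i:\langle u,z_i\rangle\le0\}$. Call an index set $I$ *feasible* if some $v$ satisfies $\langle v,z_i\rangle\ge1$ for all $i\in I$. Let $v(I)$ be the shortest such vector. Put

$$
V(I)=\{i\le N:\langle v(I),z_i\rangle<1\},\qquad\mathcal V=\{V(I):I\text{ feasible}\}.
$$

We use three elementary facts.

- Every feasible $I$ contains a *basis* $I_0$ with $|I_0|\le d$ and $v(I_0)=v(I)$. This follows from the Kuhn–Tucker conditions and Carathéodory's theorem for cones.
- If $I_0$ is feasible, $I_0\subset I$ and $I\cap V(I_0)=\varnothing$, then $I$ is feasible and $v(I)=v(I_0)$.
- Every $V\in\mathcal V$ has $|V|\ge k$ and a feasible complement. Every set $\{i:\langle u,z_i\rangle\le0\}$ contains a member of $\mathcal V$, namely $V(I)$ with $I$ its complement.

LEMMA A.2. *Let $\ell\ge d$ be real.*

1. *For any index set $R$ and any $j\ge0$, there are at most $\{e(1+j/\ell)\}^\ell$ distinct sets $V(I)$ with $I\subset R$ and $|V(I)\cap R|\le j$.*

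2. *Let $4\ell\le\eta\le k$. Suppose that the members of $\mathcal N\subset\mathcal V$ have size at most $k+\eta$, and that their pairwise symmetric differences have size greater than $6\eta$. Then $|\mathcal N|\le(180k/\eta)^\ell$.*

PROOF. For part 1, retain each element of $R$ independently with probability $q=\ell/(j+\ell)$. Consider one of the sets $V(I)$ being counted. With probability at least $q^d(1-q)^j\ge q^\ell e^{-\ell}$, the retained set contains a fixed basis of $I$ and avoids $V(I)$. On that event it is feasible with solution $v(I)$. These events are disjoint for distinct sets $V(I)$, which proves part 1.

For part 2, let $R$ contain each index independently with probability $q=4\ell/\eta$. For $V\in\mathcal N$, put $\tilde V=V(R\setminus V)$. For $i\notin V$, let $E_i$ be the event that $i\in V(R\setminus(V\cup\{i\}))$. It is independent of the event $\{i\in R\}$. If both occur, then $i$ belongs to every basis of $R\setminus V$, so $q\sum_{i\notin V}P(E_i)\le d$. Therefore

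$$
E|\tilde V\setminus V|\le\sum_{i\notin V}P(E_i)\le\eta/4,\qquad E|V\cap R|\le2kq .
$$

By Markov's inequality, there is a choice of $R$ for which at least half of the $V\in\mathcal N$ satisfy both $|\tilde V\setminus V|\le\eta$ and $|V\cap R|\le8kq$.

For these $V$, the bounds $|\tilde V|\ge k$ and $|V|\le k+\eta$ give $|V\triangle\tilde V|\le3\eta$. The corresponding sets $\tilde V$ are thus distinct. Since $\tilde V\cap R\subset V\cap R$, part 1 yields

$$
|\mathcal N|/2\le\{e(1+32k/\eta)\}^\ell\le(90k/\eta)^\ell .\qquad\square
$$

LEMMA A.3. *Let $N$ be even and partition the indices into pairs. Let $J$ contain one index from each pair, chosen uniformly and independently, and put $k_J=\min_u\#\{i\in J:\langle u,z_i\rangle\le0\}$. There is an absolute constant $C$ such that, for all $\ell\ge d$,*

$$
P\{2k_J<k-C\sqrt{k\ell}\}\le e^{-\ell}.
$$

PROOF. We may assume that $\tau=k/\ell$ exceeds a large absolute constant, since otherwise the event is empty for large $C$. We have $k_J\ge\min_{V\in\mathcal V}|V\cap J|$. Put $S(V)=2|V\cap J|-|V|$. For any two index sets, Hoeffding's inequality gives

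$$
P\{S(V)-S(V_1)<-y\}\le\exp\{-y^2/(4|V\triangle V_1|)\}. \tag{A.5}
$$

Let $\Delta=k\tau^{-1/4}$, so that $4\ell\le\Delta\le k$.

First consider the $V\in\mathcal V$ with $k+2^i\Delta<|V|\le k+2^{i+1}\Delta$, where $i\ge0$. Their size is at most $3\cdot2^ik$. By Lemma A.2(1), there are at most $(11\cdot2^i\tau)^\ell$ of them. By (A.5) with $V_1=\varnothing$, each has $2|V\cap J|<k$ with probability at most $\exp(-2^i\ell\sqrt\tau/12)$. For large $\tau$, the sum of these probabilities over all sets and all $i$ is at most $e^{-\ell}/2$.

It remains to treat $\mathcal A=\{V\in\mathcal V:|V|\le k+\Delta\}$. Let $j^*$ be the largest integer with $2^{j^*}\le\tau^{1/4}$. For $0\le j\le j^*$, let $\mathcal N_j$ be a maximal subfamily of $\mathcal A$ whose pairwise symmetric differences have size greater than $6\cdot2^{-j}k$. Put $\mathcal N_{j^*+1}=\mathcal A$. Lemma A.2(2) applies for $j\le j^*$, and Lemma A.2(1) gives $|\mathcal A|\le(9\tau)^\ell$. Hence

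$$
|\mathcal N_j|\le(180\cdot16^j)^\ell,\qquad0\le j\le j^*+1 .
$$

Link each $V\in\mathcal N_j$ to a nearest member $\pi_jV$ of $\mathcal N_{j-1}$, with $\pi_0V=\varnothing$. Then $|V\triangle\pi_jV|\le12\cdot2^{-j}k$. Put $y_j^2=48\cdot2^{-j}k\ell(8+4j)$. By (A.5), the probability that some link has $S(V)-S(\pi_jV)<-y_j$ is at most

$$
\sum_{j\ge0}(180\cdot16^j)^\ell e^{-\ell(8+4j)}\le e^{-\ell}/2 .
$$

Outside this event, summing along the links gives $S(V)\ge-\sum_jy_j\ge-C\sqrt{k\ell}$ for all $V\in\mathcal A$. Since $|V|\ge k$, the lemma follows. □

PROOF OF THEOREM 2.2. Write $D_m=D(x,F_m)$, for an infinite sequence of observations. Apply Lemma A.3 conditionally to $z_i=x-X_i$, $i\le2m$, pairing $i$ with $m+i$. By exchangeability within pairs, $(2mD_{2m},mD_m)$ has the law of $(k,k_J)$. For $k>0$, the inequality $2k_J\ge k-C\sqrt{k\ell}$ implies $\sqrt{2k_J}\ge\sqrt k-C\sqrt\ell$, and the latter is trivial for $k=0$. Thus

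$$
P\big\{\sqrt{D_m}<\sqrt{D_{2m}}-C\sqrt{\ell/m}\big\}\le e^{-\ell}.
$$

Use this with $m=2^jn$ and $\ell=d+t+j+1$ for $j=0,1,\dots$. The error terms sum to at most a constant times $\sqrt{(d+t)/n}$, and the probabilities sum to at most $e^{-t}$. Since $D_m\to D(x,F)$ almost surely, by the Glivenko–Cantelli theorem for half-spaces, the lower deviation bound follows.

For a fixed half-space $H$, Bernstein's inequality gives $\sqrt{F_n(H)}\le\sqrt{F(H)}+\sqrt{t/n}$ with probability at least $1-e^{-t}$. Applying it along half-spaces $H(x,u)$ whose mass tends to $D(x,F)$ gives the upper deviation bound. □

PROOF OF THEOREM 2.3. We may assume $n\ge2$. Removing $X_1$ from the sample changes the sample depth at $X_1$ by at most $1/n$. Therefore Theorem 2.2, applied conditionally, gives

$$
E(\xi^2\mid X_1)\le Cd,\qquad\xi=\sqrt n\,\big|\sqrt{D(X_1,F_n)}-\sqrt{D(X_1)}\big|. \tag{A.6}
$$

Put $Z_i=W(D(X_i,F_n))-W(D(X_i))$.

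*Part 1.* We have

$$
M(F)\{L(F_n)-\theta\}=\frac1n\sum_i(X_i-\theta)\{W(D(X_i))+Z_i\}+\{M(F)-M(F_n)\}\{L(F_n)-\theta\}.
$$

All locations lie in the unit ball, and $(X_i-\theta)W(D(X_i))$ has mean zero. Hence

$$
E\|L(F_n)-\theta\|\le\frac4{M(F)}\Big\{\frac{\|W\|_\infty}{\sqrt n}+E|Z_1|\Big\}. \tag{A.7}
$$

Finally, $|Z_1|\le(1+\xi/\sqrt d)\,\omega(\sqrt{d/n})$, and (A.6) applies.

*Part 2.* By Lemma A.1, for $F$-almost every $x$ we have $D(x)>0$, $H_x$ is unique, and $W$ is differentiable at $D(x)$. Fix such an $x$. Let $\hat H$ be a minimal half-space for $F_n$ at $x$, and put $\nu_n=\sqrt n(F_n-F)$. Then

$$
\nu_n(\hat H)\le\sqrt n\{D(x,F_n)-D(x)\}\le\nu_n(H_x).
$$

Uniform consistency and uniqueness imply that the normal of $\hat H$ converges to that of $H_x$. Half-spaces form a Donsker class, so the two bounds differ by $o_p(1)$. This pointwise expansion is the one underlying Massé (2004).

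Put $h(x,y)=I\{y\in H_x\}-D(x)$ and

$$
\rho_i=\sqrt n\,Z_i-W'(D(X_i))\,n^{-1/2}\sum_{j\ne i}h(X_i,X_j).
$$

Conditionally on $X_1$, the expansion and the delta method give $\rho_1\to0$ in probability. We also have $Eh(x,X_2)^2\le D(x)$ and $2\sqrt r\,|W'(r)|\le\Lambda(r)$. With (A.6), these give

$$
E(\rho_1^2\mid X_1)\le Cd\,\Lambda(D(X_1))^2 .
$$

Hence $E(|\rho_1|\mid X_1)\to0$. By (2.2) and dominated convergence, $E\|X_1-\theta\||\rho_1|\to0$. Consequently

$$
n^{-1/2}\sum_i(X_i-\theta)Z_i=n^{-3/2}\sum_{i\ne j}\psi(X_i,X_j)+o_p(1),
$$

where $\psi(x,y)=(x-\theta)W'(D(x))h(x,y)$.

The function $\psi(x,\cdot)$ has mean zero, and its $L^2(F)$ norm is at most $\phi(x)=\|x-\theta\|\Lambda(D(x))$, which is integrable. By Minkowski's inequality, $g(y)=\int\psi(x,y)F(dx)$ is square integrable with mean zero. We claim that the double sum equals $n^{-1/2}\sum_jg(X_j)+o_p(1)$. For the truncated kernel $\psi(x,y)I\{\phi(x)\le A\}$, this is Hoeffding's projection theorem. For the remainder, the normalized double sum and its projection both have $L^1$ norm at most $\int_{\{\phi>A\}}\phi\,dF$, uniformly in $n$. Letting $A\to\infty$ proves the claim.

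Finally, $E|Z_1|\le C\sqrt{d/n}\,E\Lambda(D(X_1))\to0$, so $M(F_n)\to M(F)$ in probability. The representation follows from Slutsky's theorem. □

PROOF OF LEMMA 3.1. Assume $t\le1$. Let $A=\{x:\alpha\le D(x,F)\le\alpha+t\}$, and let $\mu$ be the restriction of $F$ to $A$. For $x\in A$, a minimal half-space $H$ has $F(H)\le\alpha+t$. If $\alpha>0$, it contains a parallel half-space of $F$-mass exactly $\alpha$. On the latter $D(\cdot,F)\le\alpha$, so it is $\mu$-null by Lemma A.1. Thus $\mu(H)\le t$, which is also clear when $\alpha=0$.

The compact convex set $K=\{x:D(x,\mu)\ge2t\}$ is therefore disjoint from $A$, and $\mu(K)=0$. Each point outside $K$ lies in an open half-space of $\mu$-mass less than $2t$. By Helly's theorem, every compact convex set disjoint from $K$ is covered by $d+1$ such half-spaces. Its $\mu$-mass is thus at most $2(d+1)t$. If $K$ is empty, apply this to the unit ball.

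Otherwise we use the following theorem of Dudley (1974) and Bronshtein and Ivanov (1975). For $0<\rho\le1$, a convex body in $B(0,2)$ is contained in a polytope with at most $C_d\rho^{-(d-1)/2}$ facets that lies within distance $\rho$ of the body. Apply it to $K+B(0,\rho)$ to obtain a polytope $P$. By Steiner's formula, $\mu(P)=\mu(P\setminus K)\le Cb\rho$. The closed outer half-space of each facet misses $K$. Hence

$$
F(A)\le Cb\rho+Ct\rho^{-(d-1)/2}.
$$

Take $\rho=t^\kappa$. □

PROOF OF THEOREM 3.1. *Upper bounds.* Write $D=D(X_1,F)$ and use (A.7). For hard trimming, $Z_1\ne0$ implies $\xi\ge\sqrt n\,|D-\alpha|/2$. By (A.6), Lemma 3.1 and summation over dyadic ranges of $|D-\alpha|$,

$$
E|Z_1|\le E\min\Big\{1,\frac C{n(D-\alpha)^2}\Big\}\le Cn^{-\kappa/2}.
$$

For power weights with $\gamma<1/2$, we have $|Z_1|\le\min\{(\xi/\sqrt n)^{2\gamma},\,D^{\gamma-1/2}\xi/\sqrt n\}$. If $\gamma<1/2-\kappa$, the same summation gives

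$$
E|Z_1|\le Cn^{-\gamma}P(D\le1/n)+Cn^{-1/2}E\big[D^{\gamma-1/2};D>1/n\big]\le Cn^{-\gamma-\kappa}.
$$

If $\gamma>1/2-\kappa$, then $E\Lambda(D)<\infty$ by Lemma 3.1, and Theorem 2.3(2) gives asymptotic normality.

*Lower bounds.* For power weights, set $\alpha=1/4$. For a small $\varepsilon>0$, let $U$ be uniform on $B(0,\varepsilon^2)$ and let $U_\pm$ be uniform on $B(\pm e_1/2,\varepsilon)$. For $0\le\tilde a\le a\le\alpha$ with $t:=a-\tilde a\le\varepsilon$, put

$$
F=(1-a-\tilde a)U+aU_++\tilde aU_- .
$$

Both $U$ and $U_++U_-$ are centrally symmetric. Hence, for every unit vector $u$,

$$
F\{y:\langle u,y\rangle\ge5\varepsilon^3\}\ge(1-t)/2-C_d\varepsilon\ge\alpha, \tag{A.8}
$$

once $\varepsilon$ is fixed small enough. In particular, $D(\cdot,F)\ge\alpha$ on $B(0,5\varepsilon^3)$. All these distributions therefore lie in $\mathcal F(b)$ for large $b$.

Let a bar denote reflection in the hyperplane $\{x_1=0\}$. The density of $F$ satisfies $f(x)\ge f(\bar x)$ for $x_1>0$. We claim that

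$$
D(x,F)\ge D(\bar x,F)\qquad\text{for }x_1>0. \tag{A.9}
$$

Let $H=H(x,u)$. If $u_1\le0$, then $\bar x\in H$. If $u_1>0$, then $\bar x\in\bar H$ and

$$
F(H)-F(\bar H)=\int_{z_1>0}\{I_H(z)-I_H(\bar z)\}\{f(z)-f(\bar z)\}\,dz\ge0 .
$$

This proves (A.9). Next, for $t>0$, let

$$
S=\big\{x\in B(0,\varepsilon^2):\ \|x-\varepsilon^2e_1\|\le\varepsilon^3,\ U\big(H(x,x/\|x\|)\big)\le t/2\big\}.
$$

A cap of height $h$ has $U$-mass at most $Ch^{(d+1)/2}$, so $F(S)\ge ct^\kappa$.

Let $x\in S$. If $H(x,u)$ contains the support of $U_+$, its mass is at least $a$. If not, then $u_1<4\varepsilon$, so $\langle u,x\rangle\le5\varepsilon^3$ and (A.8) applies. Thus $D(x,F)\ge a$. On the other hand, $H(\bar x,\bar x/\|\bar x\|)$ misses the support of $U_+$, so $D(\bar x,F)\le\tilde a+t/2$.

Both weights are nondecreasing and bounded by one. By (A.9), the integrand below is nonnegative, and keeping only $S$ gives

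$$
\begin{aligned}
\langle e_1,L(F)\rangle&\ge\int_{x_1>0}x_1\big\{W(D(x,F))f(x)-W(D(\bar x,F))f(\bar x)\big\}\,dx\\
&\ge c\,t^\kappa\{W(a)-W(a-t/2)\}.
\end{aligned}\tag{A.10}
$$

The reflected distribution $\bar F$ has $\langle e_1,L(\bar F)\rangle=-\langle e_1,L(F)\rangle$ and $d_H^2(F,\bar F)=2(\sqrt a-\sqrt{\tilde a})^2$. Choose $\sqrt a-\sqrt{\tilde a}=1/(3\sqrt n)$, with $a=\alpha$ for hard trimming and $\tilde a=0$ for power weights. Then (A.2) and (A.10) give the lower bounds $cn^{-\kappa/2}$ and $cn^{-\gamma-\kappa}$, respectively.

*The fixed example.* Consider hard trimming, and let $F^\circ$ be the mixture with $a=\tilde a=\alpha$. By symmetry, $L(F^\circ)=0$. Let $F$ be the mixture with $a=\alpha$ and $t=A/\sqrt n$. By (A.10), $\|L(F)\|\ge cA^\kappa n^{-\kappa/2}$ for large $n$. The upper bound gives $E_F\|L(F_n)-L(F)\|\le Cn^{-\kappa/2}$. Neither constant depends on $A$.

Fix $A$ with $cA^\kappa\ge2C+1$. By Markov's inequality, the event $\mathcal E=\{\|L(F_n)\|\ge n^{-\kappa/2}\}$ has $P_F(\mathcal E)\ge1/2$. The $\chi^2$-divergence of $F$ from $F^\circ$ equals $C_\alpha A^2/n$, where $C_\alpha=1/\alpha+1/(1-2\alpha)$. The Cauchy–Schwarz inequality now gives

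$$
P_{F^\circ}(\mathcal E)\ge\tfrac14\exp(-C_\alpha A^2).\qquad\square
$$

## REFERENCES

BÁRÁNY, I. and LARMAN, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* **35** 274–291.

BRONSHTEIN, E. M. and IVANOV, L. D. (1975). The approximation of convex sets by polyhedra. *Siberian Math. J.* **16** 852–853.

CHOLAQUIDIS, A., FRAIMAN, R., MORENO, L. and PERERA, G. (2025). Depth based trimmed means. arXiv:2505.03523.

CLARKSON, K. L. and SHOR, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* **4** 387–421.

DONOHO, D. L. and GASKO, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.* **20** 1803–1827.

DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19** 633–667.

DUDLEY, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10** 227–236.

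EINMAHL, J. H. J., LI, J. and LIU, R. Y. (2015). Bridging centrality and extremity: Refining empirical data depth using extreme value statistics. *Ann. Statist.* **43** 2738–2765.

GÄRTNER, B. and WELZL, E. (2001). A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.* **25** 569–590.

HAUSSLER, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **69** 217–232.

HAYAKAWA, S., LYONS, T. and OBERHAUSER, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Related Fields* **185** 705–746.

KONTOROVICH, A. and LARSEN, K. G. (2026). A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004.

LIU, R. Y. (1990). On a notion of data depth based on random simplices. *Ann. Statist.* **18** 405–414.

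LIU, R. Y., PARELIUS, J. M. and SINGH, K. (1999). Multivariate analysis by data depth: Descriptive statistics, graphics and inference. *Ann. Statist.* **27** 783–858.

MASSÉ, J.-C. (2004). Asymptotics for the Tukey depth process, with an application to a multivariate trimmed mean. *Bernoulli* **10** 397–419.

MASSÉ, J.-C. (2009). Multivariate trimmed means based on the Tukey depth. *J. Statist. Plann. Inference* **139** 366–384.

MATOUŠEK, J. (1995). On geometric optimization with few violated constraints. *Discrete Comput. Geom.* **14** 365–384.

MUSTAFA, N. H. (2016). A simple proof of the shallow packing lemma. *Discrete Comput. Geom.* **55** 739–743.

STIGLER, S. M. (1973). The asymptotic distribution of the trimmed mean. *Ann. Statist.* **1** 472–477.

TUKEY, J. W. (1975). Mathematics and the picturing of data. In *Proceedings of the International Congress of Mathematicians* **2** 523–531. Canadian Mathematical Congress, Montreal.

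ZUO, Y. (2006). Multidimensional trimming based on projection depth. *Ann. Statist.* **34** 2211–2251.

ZUO, Y., CUI, H. and HE, X. (2004). On the Stahel–Donoho estimator and depth-weighted means of multivariate data. *Ann. Statist.* **32** 167–188.
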